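# Minimax estimation of the regression mode for fixed design models: when replication beats equal spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the design affects estimation of the regression mode on $[0,1]^d$. The responses are independent. Their densities are Hölder of order $s\le 2$ and fall away from the mode at least like a power $\gamma\ge 2$. The mode function is Hölder of order $\beta$, and the constants defining the class are not too restrictive.

For $\beta\le1$ we determine the minimax risk at every point and for every design, up to logarithmic factors. For all $\beta>0$, with $\nu=\gamma(2s+1)/s$, the best design has rate $n^{-1/(\nu+d/\beta)}$ and the equally spaced design has rate $n^{-1/(\nu+\gamma d/(s\beta))}$, again up to logarithms. Equal spacing therefore multiplies the dimension by $\gamma/s$. When two smooth peaks have close heights, it can make consistent estimation impossible although a replicated design succeeds. For $\beta\le1$ and $1/2\le s<\gamma$, we also find the risk of every design under identically distributed errors with bounded variance, up to logarithms.

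**keywords:** Fixed design model, regression mode, kernel estimation, minimax risk, optimal design, replication.

## 1 Introduction

Kernel estimation of the mode of a density began with Parzen (1962) and Chernoff (1964). Optimal rates were obtained by Tsybakov (1990) and Donoho and Liu (1991), and by Arias-Castro, Qiao and Zheng (2022) for densities that behave like a given power near the mode. Collomb, Härdle and Hassani (1987) and Samanta and Thavaneswaran (1990) studied the conditional mode. Later work on nonparametric modal regression includes Chen et al. (2016) and Feng, Fan and Suykens (2020). Salha (2014) considered the kernel regression mode when the experimenter chooses the design points, and adopted $x_i=i/n$ as the default choice.

That model raises two questions. How accurately can the regression mode be estimated from a given design, and which design should be used? For the regression mean over a Hölder class, equal spacing gives the optimal rate, and even sequential sampling cannot improve it (Castro, Willett and Nowak, 2005). The design is known to affect the rate for the error variance (Wang et al., 2008; Shen et al., 2020). To our knowledge, neither question has been answered for the mode.

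We observe independent $Y_1,\dots,Y_n$ at points $x_1,\dots,x_n\in[0,1]^d$, with repetitions allowed. The density of $Y_i$ is $f(\cdot|x_i)$ and its mode is $M(x_i)$. The densities have smoothness $s\le2$ in $y$ and a peak of order at most $\gamma\ge2$, and $M$ has smoothness $\beta$. Section 2 gives the precise conditions. Let $N(z,\rho)$ be the number of design points within distance $\rho$ of $z$, and put

$$\nu=\frac{\gamma(2s+1)}{s},\qquad r(x)=\inf_{z\in[0,1]^d,\ 0\le\rho\le1}\Big\{\|x-z\|^\beta+\rho^{\beta s/\gamma}+N(z,\rho)^{-1/\nu}\Big\}. \tag{1}$$

For $\beta\le1$ we prove that $r(x)$ is the minimax risk at $x$, up to logarithmic factors, whatever the design. The risk is thus governed by the best single cluster of design points. Polynomially many clusters, each slightly too small, cannot be combined to do the work of a larger one.

As a consequence, equal spacing is polynomially suboptimal whenever $\gamma>s$, and we prove this for all $\beta>0$. For example, take $d=\beta=s=1$ and $\gamma=2$, a class that contains both normal and Laplace errors. With $x_i=i/n$ the best possible rate is $n^{-1/8}$. With the observations divided among only $n^{1/7}$ sites it is $n^{-1/7}$, in both cases up to logarithms.

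The reason is as follows. To locate the mode within $\delta$, one must compare heights of the density within $\delta^\gamma$. These heights depend on features of width $b=\delta^{\gamma/s}$, which is much smaller than $\delta$ when $\gamma>s$. Fluctuations of $M$ of size $b$ are negligible for the loss, but they blur those features.

The main work is to show that no estimator can undo this blur. We use two priors with nearly equal moments, as in Lepski, Nemirovski and Spokoiny (1999). That a random shift hides Fourier phases from low-order moments is an idea from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Our shifts must form a smooth function, so they are dependent and the likelihood does not factorize. We control it through the Taylor expansion of the logarithm of a zero-free partition function, a method of Barvinok (2016).

Section 2 lists the conditions and Section 3 contains the lemmas. The main results are stated and proved in Section 4. Section 5 applies them to two design problems.

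## 2 Conditions

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$. Throughout, $0<s\le2\le\gamma$ and $\beta>0$.

**Condition 1** The $Y_i$ are independent, and $Y_i$ has density $f(\cdot|x_i)$ on $\mathbb R$.

**Condition 2** Each $f(\cdot|x)$ is bounded by $B$. If $s\le1$, it is Hölder with exponent $s$ and constant $B$. If $s>1$, its derivative is Hölder with exponent $s-1$ and constant $B$.

**Condition 3** For all $x$ and $y$,
$$f(M(x)|x)-f(y|x)\ge\lambda\min\{|y-M(x)|,1\}^\gamma .$$

**Condition 4** $M\in\Sigma(\beta)$. That is, its partial derivatives of orders $0,\dots,k$, where $k=\lceil\beta\rceil-1$, are bounded by 1, and those of order $k$ are Hölder with exponent $\beta-k$ and constant 1.

The case $s=2$ corresponds to the smoothness assumption of Salha (2014). We always assume $B\ge B_0$ and $0<\lambda\le\lambda_0$, where $B_0$ and $\lambda_0$ depend only on $s$ and $\gamma$. Some such restriction is needed for the class to be nonempty.

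For a given design, the minimax risk is
$$R(x)=\inf_{\hat M}\sup_f E|\hat M-M(x)|,$$
where $f$ ranges over the models satisfying the conditions in force. The *equally spaced design* is the grid $\{1/n_1,\dots,1\}^d$, with $n=n_1^d$.

Put $\ell=\log n$. All statements are for $n\ge n_0$. The constants $n_0,c,C,A$ depend on the parameters of the class, but never on the design or on $x$. We write $u\approx v$ if $\ell^{-C}\le u/v\le\ell^C$.

## 3 Preliminary Lemmas

The first lemma concerns the sample mode with a rectangular kernel. It gives all our upper bounds.

**Lemma 1** Let $Y_1,\dots,Y_N$ be independent, with densities $f_i$ satisfying Condition 2. Suppose $f_i(\mu_i)-f_i(y)\ge\psi(|y-\mu_i|)$ for a nondecreasing $\psi\ge0$. Let $h\le1$ and $Nh^{2s+1}\ge\ell$. Let $\mathcal P$ be a set of at most $n^C$ vectors $p$ with $|p_i-\mu_i|\le C$, containing some $p^*$ with $|p_i^*-\mu_i|\le Ch$. Let $\hat p$ maximize
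$$T(p)=\frac1{2Nh}\sum_{i=1}^N 1\{|Y_i-p_i|\le h\}$$
over $\mathcal P$. Then, with probability at least $1-1/n$,
$$\frac1N\sum_i\psi\big((|\hat p_i-\mu_i|-h)_+\big)\le C'h^s. \tag{2}$$
Under Condition 3 this implies $N^{-1}\sum_i|\hat p_i-p_i^*|^\gamma\le C''h^s$.

**Proof:** By Bernstein's inequality and a union bound, with the stated probability
$$\max_p|T(p)-ET(p)|=O\Big(\sqrt{\ell/(Nh)}+\ell/(Nh)\Big)=O(h^s).$$
Put $\bar f=N^{-1}\sum_i f_i(\mu_i)$. Since $\mu_i$ maximizes $f_i$, Condition 2 gives $f_i(\mu_i+t)\ge f_i(\mu_i)-B|t|^s$. Hence $ET(p^*)\ge\bar f-O(h^s)$. For every $p$,
$$ET(p)\le\bar f-N^{-1}\sum_i\psi((|p_i-\mu_i|-h)_+).$$
Now $T(\hat p)\ge T(p^*)$ gives (2). The last claim follows because the differences are bounded and $h^\gamma\le h^s$. ∎

We need some notation for the lower bounds. Put $\omega=\ell^8$. Call a family of smooth functions *tame* if $\sup|u^{(j)}|\le C^{j+1}(j!)^2$ for all $j\ge0$, with one constant $C$ for the whole family and all $n$. Fix an even tame function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. This is a standard Gevrey cutoff.

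The grid of mesh $\rho$ has *nodes* $\rho j$ and *cells* $\rho(j+[0,1)^d)$, for $j\in\mathbb Z^d$. Two cells are *neighbours* if they share a vertex. Let $\phi_j(x)=\phi(x/\rho-j)$ be a smooth nonnegative partition of unity, with $\phi=0$ outside $(-1,1)^d$. For a finite set $\mathcal J$ of nodes, let $\zeta_j$, $j\in\mathcal J$, be independent with density $\chi/\int\chi$. Define
$$W(x)=\sum_{j\in\mathcal J}\zeta_j\phi_j(x),\qquad \Phi(x)=\sum_{j\in\mathcal J}\phi_j(x),\qquad \Lambda(x)=\delta\prod_{k=1}^d\chi\Big(\frac{x^{(k)}-x_0^{(k)}}{\rho_1}\Big).$$
Then $|W|\le1$, and on each cell $W$ depends only on the variables at its vertices. By scaling, there is a constant $C_1\ge16$ such that
$$bW\in\tfrac12\Sigma(\beta)\ \text{ if }\ \rho^\beta=C_1b\le1,\qquad \Lambda\in\tfrac12\Sigma(\beta)\ \text{ if }\ \rho_1^\beta=C_1\delta\le1. \tag{3}$$
In all lower bounds, $\rho$ and $\rho_1$ are determined from $b$ and $\delta$ by (3).

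For $\delta\le1/16$, let $q$ be the convolution of the densities proportional to $\operatorname{sech}((|y|-8\delta)_+)$ and to $\chi(y/\delta)$. The first of these has a 1-Lipschitz logarithm and a Lipschitz derivative. Hence $q,q',q''$ are bounded by absolute constants, $q$ equals its maximum $q(0)\ge c$ on $[-7\delta,7\delta]$, and
$$\begin{gathered}q(0)-q(y)\ge c\min\{(|y|-9\delta)_+,1\}^2,\\ q(y+t)\le e^{|t|}q(y),\qquad |q^{(j)}(y)|\le C\delta^{-j}\|\chi^{(j)}\|_\infty\, q(y).\end{gathered} \tag{4}$$

**Lemma 2** Let $0<b\le\delta\le1/16$. Let $F:\mathbb R\to[0,1]$ have its first two derivatives bounded by an absolute constant, and vanish outside a subset of $[-6\delta/b,6\delta/b]$ of measure at most 8. Put $\pi_F=b^{s+1}\int F$ and
$$f_F(y)=(1-\pi_F)q(y)+b^sF(y/b).$$

1. The density $f_F$ satisfies Condition 2. Also $f_F\ge q/2$, $|f_F/q-1|\le Cb^s$ and $\int(f_F-q)^2/q\le Cb^{2s+1}$.
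2. Suppose $F(u_0)=1$, $|bu_0|\le2\delta$, and $1-F(u)\ge\kappa\min\{(u-u_0)^2,1\}$ with $\kappa b^s\ge\delta^\gamma$. Then $f_F$ satisfies Condition 3 with mode $bu_0$.

**Proof:** Part 1 follows by scaling, since $\pi_F\le8b^{s+1}\le1/2$ and $q=q(0)$ on the support of $F(\cdot/b)$. For part 2, put $t=|y-bu_0|$ and write
$$f_F(bu_0)-f_F(y)=(1-\pi_F)\{q(0)-q(y)\}+b^s\{1-F(y/b)\}. \tag{5}$$
Both terms are nonnegative. If $t\le22\delta$, the second is at least $\delta^\gamma(t/22\delta)^2\ge22^{-\gamma}t^\gamma$. If $t>22\delta$, then $|y|-9\delta\ge t/2$, and the first is at least $c\min\{t,1\}^2$ by (4). ∎

**Lemma 3** Let $C_1\delta\le1$. There is a model $P_0$, not depending on $x_0$, such that $\delta^\nu E_0N(x_0,\rho_1)\le1$ implies $R(x_0)\ge c\delta$ under Conditions 1–4. This also holds for sequential designs, in which $x_i$ may depend on the earlier observations.

**Proof:** Take $b=\delta^{\gamma/s}$ and $F_*(u)=\chi(u)(1-u^2)$. For $0\le t\le\delta$, let $g_t=f_F$ with $F=F_*(\cdot-t/b)$. By Lemma 2 with $\kappa=1$, and by (3), the models $f(\cdot|x)=g_0$ and $f(\cdot|x)=g_{\Lambda(x)}$ satisfy the conditions. Their modes at $x_0$ differ by $\delta$. Let $P_0$ be the first model.

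The Kullback–Leibler divergence of $g_0$ from $g_t$ is at most $\int(g_0-g_t)^2/g_t\le Cb^{2s+1}=C\delta^\nu$. By the chain rule, the divergence between the models is at most $C\delta^\nu E_0N(x_0,\rho_1)\le C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

Next we construct two peaks with prescribed maximizers $\pm\tau$, which differ only in the sign of a rapid oscillation. They must merge at $\tau=0$, because our two hypotheses will have to agree away from $x_0$.

**Lemma 4** For every $\tau\ge0$ there are a real function $E_\tau$ and a complex function $G_\tau$, forming a tame family, with $G_0=0$. They vanish outside a subset of $[-\tau-4,\tau+4]$ of measure at most 8, and the functions
$$F_\tau^\pm(u)=E_\tau(u)\pm\operatorname{Re}\{G_\tau(u)e^{\mathrm i\omega u}\}$$
have the following properties.

1. $0\le F_\tau^\pm\le1$ and $F_\tau^-(u)=F_\tau^+(-u)$. Their first two derivatives are bounded by an absolute constant.
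2. $F_\tau^+(\tau)=1$ and $1-F_\tau^+(u)\ge\frac1{500}\omega^{-5}\min\{(u-\tau)^2,1\}$.
3. If $\tau>1$, then $1-F_\tau^+(u)\ge\frac14\min\{(u-\tau)^2,\omega^{-2}\}$.

**Proof:** Suppose first that $\tau>1$. With $v=u-\tau$ and $v'=u+\tau$, put
$$F_\tau^\pm(u)=\chi(v)\Big\{1-\frac{v^2}4-\frac{1\mp\cos\omega v}{4\omega^2}\Big\}+\chi(v')\Big\{1-\frac{v'^2}4-\frac{1\pm\cos\omega v'}{4\omega^2}\Big\}.$$
This has the required form, with $G_\tau=\{\chi(v)e^{-\mathrm i\omega\tau}-\chi(v')e^{\mathrm i\omega\tau}\}/(4\omega^2)$. The two terms have disjoint supports, and property 1 is immediate. On the first support, $1-F_\tau^+\ge v^2/4$. On the second, $1-F^+_\tau\ge1/(4\omega^2)$, because either $|\omega v'|\ge1$ or $\cos\omega v'\ge0$. Elsewhere $F_\tau^+=0$. This gives properties 3 and 2.

Now let $\tau\le1$. Let $p$ be the cubic Hermite interpolant of $ue^{-\mathrm i\omega u}$ at the nodes $\tau,\tau,-\tau,-\tau$. A divided difference of order $j$ is bounded by the supremum of the $j$th derivative divided by $j!$. Hence the coefficients of $p$ are $O(\omega^3)$, and $S(u)=\operatorname{Re}\{p(u)e^{\mathrm i\omega u}\}$ satisfies
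$$|S(u)-u|\le\tfrac13\omega^4(u^2-\tau^2)^2,\qquad |u|\le4. \tag{6}$$
Uniqueness of the interpolant gives $\overline{p(-u)}=-p(u)$, so $S$ is odd. Define
$$H^\pm(u)=(u^2-\tau^2)^2+\omega^{-5}\{u^2+\tau^2\mp2\tau S(u)\},\qquad F_\tau^\pm(u)=\chi(u/4)\Big\{1-\frac{H^\pm(u)}{500}\Big\}.$$
By (6), $H^+(\tau)=0$ and $\omega^{-5}(u-\tau)^2\le H^+(u)<500$ for $|u|\le4$. This gives property 2 and the bounds $0\le F_\tau^\pm\le1$. The first two derivatives of $\omega^{-5}S$ are bounded on $[-4,4]$, so property 1 holds.

Finally, $G_\tau(u)=\omega^{-5}\tau\chi(u/4)p(u)/250$. Both $E_\tau$ and $G_\tau$ are $\chi(u/4)$ times a polynomial of degree at most 4 with bounded coefficients, so they are tame. ∎

The next lemma is a standard fact about polymer models (Kotecký and Preiss, 1986). We include an inductive proof in the manner of Dobrushin (1996).

**Lemma 5** Let complex random variables $X_v$ be indexed by a finite graph with degrees at most $D$, where $D\ge1$. Suppose that the families indexed by any two disjoint, nonadjacent sets are independent. If $|X_v|\le\eta=(3\cdot2^{D+1}D^2)^{-1}$ for all $v$, then $E\prod_v(1+X_v)\ne0$.

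**Proof:** Put $Z(T)=E\prod_{v\in T}(1+X_v)$. We show by induction on $|T|$ that $|Z(T)|\ge\frac12|Z(T\setminus v)|$ for all $v\in T$. Expand the product and group the terms by their connected component $S$ containing $v$. This gives
$$Z(T)=Z(T\setminus v)+\sum_S E\Big[\prod_{u\in S}X_u\Big]Z(T\setminus\bar S),$$
where $\bar S$ consists of $S$ and its neighbours. By induction, $|Z(T\setminus\bar S)|\le2^{(D+1)|S|}|Z(T\setminus v)|$.

At most $D^{2k}$ connected sets of size $k$ contain $v$, since each is traced by a walk of length $2k-2$ from $v$. The sum therefore has modulus at most $\sum_{k\ge1}3^{-k}|Z(T\setminus v)|=\frac12|Z(T\setminus v)|$. Since $Z(\emptyset)=1$, the lemma follows. ∎

The last lemma is the main tool. It restricts the information in each cell, but not the total information.

**Lemma 6** Let $I\subset\{1,\dots,n\}$. For $i\in I$ and $w\in[-1,1]$, let $q(y)\{1+\xi_i^\pm(y,w)\}$ be densities in $y$, where
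$$\xi_i^\pm(y,w)=U_i(y,w)\pm\operatorname{Re}\{V_i(y,w)e^{-\mathrm i\omega w}\}.$$
Suppose that:

a. the functions $U_i(y,\cdot)$ and $V_i(y,\cdot)$ form a tame family on $[-1,1]$;

b. $V_i=0$ unless $\Phi(x_i)=1$;

c. $|\xi_i^\pm|\le\ell^{-2}$, and for every cell $v$,
$$\sum_{i\in I:\,x_i\in v}\ \sup_{w,\pm}\int\xi_i^\pm(y,w)^2q(y)\,dy\le\ell^{-2}.$$

Let $P_\pm$ be the marginal law of $(Y_i)_{i\in I}$ when, given $W$, the $Y_i$ are independent with densities $q\{1+\xi_i^\pm(\cdot,W(x_i))\}$. Then the total variation distance between $P_+$ and $P_-$ tends to zero, uniformly in the design, the mesh and $\mathcal J$.

**Proof:** For fixed data, consider the polynomials
$$Z_\pm(z)=E_\zeta\prod_{i\in I}\{1+z\,\xi_i^\pm(Y_i,W(x_i))\}=\sum_kc_k^\pm z^k.$$
Then $Z_\pm(1)$ is the density of $P_\pm$ with respect to $q^{\otimes I}$, and $|c_k^\pm|\le n^k$. Put $J=\lceil3\ell\rceil$.

*Step 1: the first $J$ coefficients nearly agree.* For $k\le J$, the difference $c_k^+-c_k^-$ is twice a sum of at most $(3n)^k$ terms
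$$E_\zeta\Big[\prod_{i\in S}u_i(W(x_i))\,\exp\Big(\mathrm i\omega\sum_{i\in S}\sigma_iW(x_i)\Big)\Big]. \tag{7}$$
Here $|S|=k$, each $(u_i,\sigma_i)$ is $(U_i,0)$, $(V_i/2,-1)$ or $(\bar V_i/2,1)$, and the number of nonzero $\sigma_i$ is odd.

At most $2^dk$ variables $\zeta_j$ occur in (7). Let $\partial$ be the sum of the partial derivatives in these variables. Then $\partial W(x_i)=\Phi(x_i)\in[0,1]$. By (b), in any nonzero term,
$$\partial\Big(\omega\sum_i\sigma_iW(x_i)\Big)=\omega\sum_i\sigma_i.$$
This is an odd multiple of $\omega$, so its modulus is at least $\omega$.

Write (7) as a Lebesgue integral. Its amplitude is a compactly supported product of $T\le(2^d+1)J$ tame factors, namely the $u_i$ and the densities of the $\zeta_j$. Put $Q=\lceil\ell^3\rceil$. For $j\le Q$, the derivative $\partial^j$ of each factor is bounded by $C(CQ^2)^j$. Integrating by parts $Q$ times and using Leibniz's rule, we bound (7) by
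$$(2C)^T(CTQ^2/\omega)^Q\le e^{-\ell^3},$$
since $TQ^2=O(\ell^7)$. Thus $|c_k^+-c_k^-|\le2(3n)^Je^{-\ell^3}$.

Near zero, write $\log Z_\pm(z)=\sum_{k\ge1}a_k^\pm z^k$. Then
$$a_k^\pm=\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{k_1+\dots+k_m=k,\ k_l\ge1}c^\pm_{k_1}\cdots c^\pm_{k_m}.$$
There are $2^{k-1}$ products in all. Replacing their factors one at a time gives
$$\sum_{k\le J}|a_k^+-a_k^-|\le2J(2n)^J(3n)^Je^{-\ell^3}\longrightarrow0. \tag{8}$$

*Step 2: each cell contributes little.* Fix a small constant $\varepsilon>0$. Let $\mathcal G$ be the event that, for every cell $v$, both signs and all $\zeta\in[-1,1]^{\mathcal J}$,
$$\Big|\sum_{i\in I:\,x_i\in v}\xi_i^\pm(Y_i,W(x_i))\Big|\le\varepsilon,\qquad\sum_{i\in I:\,x_i\in v}\xi_i^\pm(Y_i,W(x_i))^2\le\varepsilon .$$

Work under $P_+$, condition on the field $W^*$ that generated the data, and fix $\zeta$. Since $\int\xi_i^\pm q=0$, the $i$th term of the first sum has mean
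$$\int\xi_i^\pm(y,W(x_i))\,\xi_i^+(y,W^*(x_i))\,q(y)\,dy.$$
By (c) and the Cauchy–Schwarz inequality, both sums have means and variances $O(\ell^{-2})$. Their terms are bounded by $\ell^{-2}$. By Bernstein's inequality, each sum exceeds $\varepsilon/2$ in modulus with probability at most $2e^{-c\ell^2}$.

Each sum depends on at most $2^d$ coordinates of $\zeta$, with Lipschitz constant $O(n\omega)$. A union bound over the at most $n$ occupied cells, and over a net of mesh $n^{-2}$ for each, gives $P_+(\mathcal G)\to1$.

*Step 3: the remaining coefficients are negligible.* On $\mathcal G$, for $|z|\le2$, the inequality $|\log(1+t)-t|\le|t|^2$ for $|t|\le\frac12$ gives
$$\Big|\prod_{i\in I:\,x_i\in v}\{1+z\xi_i^\pm(Y_i,W(x_i))\}-1\Big|\le e^{6\varepsilon}-1 .$$
For $\varepsilon$ small enough, Lemma 5 applies to the expectation over $\zeta$, on the graph of neighbouring cells. So $Z_\pm$ has no zero in $|z|\le2$.

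On that disc $\log Z_\pm$ is holomorphic, vanishes at 0, and has real part at most $n$. Carathéodory's coefficient inequality gives $|a_k^\pm|\le2n2^{-k}$. Therefore $\sum_{k>J}|a_k^\pm|\le2n2^{-J}\to0$.

Together with (8), this shows that $Z_-(1)/Z_+(1)\to1$ uniformly on $\mathcal G$. The total variation distance equals $E_+\{1-Z_-(1)/Z_+(1)\}_+$, so it tends to zero. ∎

## 4 Main Results

We use Le Cam's bound in the following form. Suppose that $M(x)\ge\delta/2$ under one prior on the class and $M(x)\le-\delta/2$ under another. If the marginal laws of the data are within total variation distance $1/2$, then $R(x)\ge\delta/8$.

**Theorem 1** Assume Conditions 1–4 with $\beta\le1$. For every design and every $x\in[0,1]^d$,
$$c\,\ell^{-A}\,r(x)\le R(x)\le C\,\ell^{1/\nu}\,r(x),$$
where $r$ is defined in (1). The lower bound holds for all $\beta>0$.

**Proof:** *Upper bound.* Choose $(z,\rho)$ attaining (1) within a factor 2. Put $N=N(z,\rho)$ and
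$$h=\max\{\rho^\beta,(\ell/N)^{1/(2s+1)}\}.$$
Then $h^{s/\gamma}\le2\ell^{1/\nu}r(x)$. If $h>1$, the estimator 0 suffices. Otherwise take the sample regression mode of the cluster,
$$\hat M=\operatorname*{arg\,max}_{y\in h\mathbb Z\cap[-2,2]}\ \sum_i1\{\|x_i-z\|\le\rho\}\,1\{|Y_i-y|\le h\}.$$
Lemma 1, applied to constant vectors, gives $|\hat M-M(z)|\le Ch^{s/\gamma}$ with probability at least $1-1/n$. The bound follows because $|M(z)-M(x)|\le\|x-z\|^\beta$ and $r(x)\ge1/n$.

*Lower bound.* Fix $x_0$ and put $r=r(x_0)\le2$. If $\gamma=s$, take $\delta=r/\ell$. Then $\rho_1^\beta\le r/2$, so (1) gives $N(x_0,\rho_1)\le(2/r)^\nu$, and Lemma 3 applies.

Now let $\gamma>s$. Define $\delta$ and $b$ by
$$\delta=r\ell^{-A},\qquad b^s=\ell^{41}\delta^\gamma. \tag{9}$$
Since $b/\delta=\ell^{41/s}\delta^{\gamma/s-1}$, we have $b\le\delta/2$ when $A$ is large. Let $\mathcal J$ consist of the vertices of the cells that meet $\{\|x-x_0\|\le\rho_1\}$. Put $\tau(x)=\Lambda(x)/b$, and define two random models by
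$$f_\pm(\cdot|x)=f_F,\qquad F=F^\pm_{\tau(x)}(\cdot-W(x)). \tag{10}$$
Lemmas 2 and 4 apply with $\kappa=\ell^{-40}/500$, so Conditions 2 and 3 hold. The mode functions are exactly $M_\pm=bW\pm\Lambda$. They belong to $\Sigma(\beta)$ by (3), and $\pm M_\pm(x_0)\ge\delta/2$.

Let $I=\{i:\|x_i-x_0\|\le3\rho_1\}$. For $i\notin I$ we have $W(x_i)=\tau(x_i)=0$. Those observations are independent of the others and have the same law under both priors, so we discard them.

For $i\in I$, the densities have the form required in Lemma 6, with
$$U_i(y,w)=-\pi_i+\frac{b^s}{q(0)}E_{\tau(x_i)}(y/b-w),\qquad V_i(y,w)=\frac{b^s}{q(0)}G_{\tau(x_i)}(y/b-w)\,e^{\mathrm i\omega y/b}. \tag{11}$$
Here $\pi_i=b^{s+1}\int F^+_{\tau(x_i)}$, which depends neither on the sign nor on $w$. Assumption (a) follows from Lemma 4. If $V_i\ne0$, then $\tau(x_i)>0$, so all vertices of the cell of $x_i$ lie in $\mathcal J$. This gives (b).

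For (c), consider a cell containing $z=x_i$ with $i\in I$. By (9), $b^{s/\gamma}\le r\ell^{21-A}$. For large $A$, both $\|z-x_0\|^\beta$ and $\rho^{\beta s/\gamma}$ are therefore at most $r/3$. By (1), the cell contains at most $(3/r)^\nu$ design points. By Lemma 2, the sum in (c) is at most
$$C(3/r)^\nu b^{2s+1}=C(3b^{s/\gamma}/r)^\nu\le C(3\ell^{21-A})^\nu\le\ell^{-2}.$$
Also $|\xi_i^\pm|\le Cb^s\le\ell^{-2}$. Lemma 6 and Le Cam's bound give $R(x_0)\ge\delta/8$. ∎

**Theorem 2** Assume Conditions 1–4 with any $\beta>0$, and put
$$e_n=n^{-1/(\nu+\gamma d/(s\beta))},\qquad e_n^*=n^{-1/(\nu+d/\beta)} .$$

1. For the equally spaced design, $R(x)\approx e_n$ at every $x$.
2. For every design, fixed or sequential, $\sup_xR(x)\ge c\,e_n^*$.
3. A regular grid with replicated observations attains $\sup_xR(x)\approx e_n^*$.

In particular, equal spacing loses a power of $n$ if and only if $\gamma>s$.

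**Proof:** 1. Here $N(z,\rho)\le C(1+n\rho^d)$, so $r(x)\ge ce_n$. Theorem 1 gives the lower bound.

For the upper bound, put $h=C(\ell/n)^{1/(2s+1+d/\beta)}$. Take a cube in $[0,1]^d$ of side $h^{1/\beta}$ that contains $x$. It contains $N\ge cnh^{d/\beta}$ design points, so $Nh^{2s+1}\ge\ell$. Let $\mathcal P$ consist of the values at these points of the polynomials in $(x'-x)/h^{1/\beta}$ of degree less than $\beta$, with coefficients in $h\mathbb Z\cap[-2,2]$.

By Taylor's formula, one such polynomial $p^*$ is within $Ch$ of $M$ on the cube. Lemma 1 bounds the discrete $L^\gamma$ norm of $\hat p-p^*$ by $Ch^{s/\gamma}$. The rescaled design points form a grid in a unit cube whose mesh tends to zero. On polynomials of bounded degree, this norm is therefore uniformly equivalent to the supremum norm. Hence $E|\hat p(x)-M(x)|\le Ch^{s/\gamma}\approx e_n$.

2. The cube $[0,1]^d$ contains at least $c\rho_1^{-d}$ disjoint balls of radius $\rho_1$. The centre $x_0$ of one of them satisfies $E_0N(x_0,\rho_1)\le Cn\delta^{d/\beta}$. Apply Lemma 3 with $\delta$ a small multiple of $e_n^*$.

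3. Put $\varepsilon=(\ell/n)^{1/(\nu+d/\beta)}$. Divide the observations evenly among the sites of a grid with spacing of order $\varepsilon^{1/\beta}$. Each site receives $N$ observations, with $N$ of order $\ell\varepsilon^{-\nu}$. Lemma 1, with $h=(\ell/N)^{1/(2s+1)}$, estimates $M$ at each site with risk $O(\varepsilon)$. Tensor polynomial interpolation from a block of $\lceil\beta\rceil^d$ sites nearest to $x$ has bounded weights and bias $O(\varepsilon)$. Thus $R(x)=O(\varepsilon)$. ∎

The loss is not confined to rough or flat peaks. It also occurs when the main peak is nondegenerate and a second peak may be nearly as high.

**Theorem 3** Let $s=2$, $\beta>0$ and $\alpha>0$. Assume Conditions 1, 2 and 4, and replace Condition 3 by
$$f(M(x)|x)-f(y|x)\ge\min\{\lambda(y-M(x))^2,\ n^{-\alpha}\},\qquad 0<\lambda\le\tfrac14. \tag{12}$$

1. For the equally spaced design, $\sup_xR(x)\to0$ if $\alpha<2/(5+d/\beta)$, and $\inf_xR(x)\ge c$ if $\alpha>2/(5+d/\beta)$.
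2. A replicated design has $\sup_xR(x)\to0$ if $\alpha<2/5$. Every design has $\inf_xR(x)\ge c$ if $\alpha>2/5$.

**Proof:** On bounded sets, the right side of (12) is at least $cn^{-\alpha}(y-M(x))^2$. So (2) gives
$$N^{-1}\sum_i|\hat p_i-p_i^*|^2\le Cn^\alpha h^2.$$
For equal spacing, use the estimator from part 1 of Theorem 2, with $h=C(\ell/n)^{1/(5+d/\beta)}$. For the replicated design, divide the observations evenly among a grid of $\lceil\ell\rceil^d$ sites, take $h=(\ell/N)^{1/5}$, and use the site nearest to $x$. In each case $n^\alpha h^2\to0$ in the stated range.

For the lower bounds, choose $\alpha'$ strictly between the relevant threshold and $\alpha$. Use the models (10) with $\delta=1/16$, $b=n^{-\alpha'/2}$ and constant $\tau=\delta/b$. By (5) and property 3 of Lemma 4, the left side of (12) is at least $\frac14\min\{(y-M(x))^2,b^2\omega^{-2}\}$. Hence (12) holds. The modes are $bW\pm\delta\in\Sigma(\beta)$.

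For part 1, let $\mathcal J$ contain all vertices of the cells meeting $[0,1]^d$, so that $\Phi=1$. The sum in (c) of Lemma 6 is at most $C(1+nb^{d/\beta})b^5$, which decays as a power of $n$. So Lemma 6 applies. For part 2, take $W=0$. The Kullback–Leibler divergence between the two models is then at most $Cnb^5\to0$. In both cases Le Cam's bound gives $R(x)\ge\delta/8$. ∎

Finally, we consider identically distributed errors.

**Condition 5** $f(y|x)=f_0(y-M(x))$ for an unknown density $f_0$ with $\int y^2f_0(y)\,dy\le B$.

This is the model $Y_i=m(x_i)+\epsilon_i$ with centred i.i.d. errors, and $\theta=M-m$ is a bounded constant. Residuals from different places can now be pooled, as in error density estimation (Efromovich, 2005; Plancade, 2009). Define
$$a(x)=\inf_{0\le\rho\le1}\{\rho^\beta+N(x,\rho)^{-1/2}\},\qquad h_*=\inf\Big\{h>0:\ \#\{i:a(x_i)\le h\}\ge h^{-(2s+1)}\Big\}.$$
Note that $a(x)\le2$ and $n^{-1/(2s+1)}\le h_*\le1$.

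**Theorem 4** Assume Conditions 1–5, with $\beta\le1$ and $1/2\le s<\gamma$. For every design and every $x$,
$$R(x)\approx a(x)+h_*^{s/\gamma}.$$

**Proof:** *Upper bound.* Put $h=2\ell h_*$. We may assume $h\le1$, since otherwise the estimator 0 suffices. The set $I_0=\{i:a(x_i)\le2h_*\}$ has at least $(2h_*)^{-(2s+1)}\ge\ell^2$ elements.

For each $x'\in\{x,x_1,\dots,x_n\}$, choose a ball attaining $a(x')$ within a factor 2. Split the sample into two parts so that $I_0$, and each chosen ball with at least $C\ell$ points, has at least a quarter of its points in each part. A random split does this with positive probability, by Hoeffding's inequality.

Using the first part, let $\hat m(x')$ be the median of the means of $\lceil C'\ell\rceil$ nearly equal blocks of observations in the ball of $x'$. If the ball has fewer than $C\ell$ points, put $\hat m(x')=0$. By the inequalities of Chebyshev and Hoeffding, and since $m$ is bounded, with probability at least $1-1/n$,
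$$|\hat m(x')-m(x')|\le C''\sqrt\ell\,a(x')\quad\text{for all these }x'.$$

Condition on the first part and on this event. The residuals $Y_i-\hat m(x_i)$, for $i\in I_0$ in the second part, are independent. Their densities are translates of $f_0$ with modes within $h$ of $\theta$. Their number $N$ satisfies $Nh^{2s+1}\ge\ell^2/4\ge\ell$. Lemma 1 yields $\hat\theta$ with $|\hat\theta-\theta|\le Ch^{s/\gamma}$, with probability at least $1-1/n$. The estimator $\hat m(x)+\hat\theta$, truncated to $[-1,1]$, has the required risk.

*First lower bound.* Take standard normal errors and compare $M=0$ with $M=\Lambda$, where $x_0=x$ and $C_1\delta=a(x)/2$. Then $N(x,\rho_1)\le4/a(x)^2$, so the Kullback–Leibler divergence is bounded. Hence $R(x)\ge c\,a(x)$.

*Second lower bound.* Put $b=h_*\ell^{-A}$ and define $\delta$ by $b^s=\ell^{41}\delta^\gamma$. For large $A$ we have $\tau=\delta/b\ge2$. Call a cell *heavy* if it contains more than $b^{-2}\ell^{-3}$ design points. Let $\mathcal J$ consist of the vertices of the cells meeting $[0,1]^d$, except the vertices of heavy cells.

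Under the two priors, let the variables $Y_i-bW(x_i)$ be i.i.d. with density $f_F$, where $F=F_\tau^\pm$. Conditions 1–5 hold by (3) and Lemmas 2 and 4, and $M_\pm=bW\pm\delta$.

Each point of a heavy cell has $a(x_i)\le C_1b+b\ell^{3/2}\le b\ell^2<h_*$. So there are fewer than $(b\ell^2)^{-(2s+1)}$ such points. Call $i$ *exceptional* if $x_i$ lies in a heavy cell or in a neighbour of one. A cell that is not heavy contains fewer points than any heavy cell, so there are at most $3^d(b\ell^2)^{-(2s+1)}$ exceptional indices.

For these indices, replace $f_F$ by $q$. Given $W$, the Kullback–Leibler divergence caused by this change is $O(\ell^{-2(2s+1)})$, by Lemma 2. Both marginal laws therefore change by $o(1)$ in total variation.

On heavy cells $W=0$, so those observations now have density $q$ and may be discarded. We apply Lemma 6 to the rest. For exceptional indices, $V_i=0$ and $U_i(y,w)=q(y-bw)/q(y)-1$. For the others, $\Phi(x_i)=1$, $V_i$ is as in (11), and
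$$U_i(y,w)=(1-\pi_F)\frac{q(y-bw)}{q(y)}-1+\frac{b^s}{q(0)}E_\tau(y/b-w).$$
Thus (b) holds. Assumption (a) follows from (4) and Lemma 4, since $b\le\delta$.

By (4), $|q(y-bw)/q(y)-1|\le2b$. Hence $|\xi_i^\pm|\le C(b+b^s)$ and, since $s\ge1/2$,
$$\int(\xi_i^\pm)^2q\le C(b^2+b^{2s+1})\le Cb^2.$$
Each remaining cell has at most $b^{-2}\ell^{-3}$ points, so (c) holds. Lemma 6 and Le Cam's bound give $R(x)\ge\delta/8\approx h_*^{s/\gamma}$. ∎

## 5 Applications

### 5.1 The number of replicates

Assume Conditions 1–4 with $\beta\le1$, and take $k$ observations at each site of a regular grid with $n/k$ sites. Then $N(z,\rho)\le C(k+n\rho^d)$, with a matching lower bound when $z$ is a site. Also, $r(x)$ is at least the distance from $x$ to the design raised to the power $\beta$. Theorem 1 therefore gives
$$\sup_xR(x)\approx(k/n)^{\beta/d}+\min\{k^{-1/\nu},e_n\}.$$
For $d=\beta=s=1$ and $\gamma=2$, this reads as follows.

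| Replicates per site | Risk, up to logarithms |
|---|---|
| $1\le k\le n^{3/4}$ | $n^{-1/8}$ |
| $n^{3/4}\le k\le n^{6/7}$ | $k^{-1/6}$ |
| $n^{6/7}\le k\le n$ | $k/n$ |

Moderate replication does not improve the exponent. The gain begins at $k=n^{3/4}$ and is greatest at $k=n^{6/7}$.

### 5.2 Identically distributed errors

Assume the conditions of Theorem 4 and put $a_n=n^{-\beta/(2\beta+d)}$. Under equal spacing, $a(x)$ has order $a_n$ and $h_*$ has order $\max\{a_n,n^{-1/(2s+1)}\}$. Hence
$$R(x)\approx\max\{a_n^{s/\gamma},\,n^{-1/\nu}\}.$$

Now place half of the observations at a single point and space the rest equally. Then $h_*$ has order $n^{-1/(2s+1)}$, and
$$\sup_xR(x)\approx\max\{a_n,\,n^{-1/\nu}\}.$$
No fixed design improves this exponent, since $h_*\ge n^{-1/(2s+1)}$ and $\sup_xa(x)\ge ca_n$ for every design. In this model, equal spacing loses a power of $n$ exactly when $(2s-1)\beta<d$.

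## 6 Conclusion

For $0<s\le2\le\gamma$ and $\beta\le1$, the minimax risk for the regression mode is determined, up to logarithms, by the best single cluster of design points. A kernel estimator attains it when both its bandwidths and the centre of its window are chosen from the design. For every $\beta>0$, a replicated grid has the optimal exponent even among sequential designs, while equal spacing is polynomially worse whenever $\gamma>s$.

The powers of $\log n$ have not been optimized, and our estimators use the values of $s$, $\gamma$ and $\beta$. We have not treated $s>2$, $\gamma<2$ or dependent errors. For $\beta>1$ and a general design, only the lower bound of Theorem 1 is proved.
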